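# A Short Proof of the Limiting Acceptance Rate of a Rejection Sampler for the Multivariate Normal Tail

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the cost of drawing $\boldsymbol Y\sim\mathsf N(\boldsymbol 0,\Sigma)$ conditional on $\boldsymbol Y\ge\boldsymbol a$, when $\Sigma$ is fixed and the threshold $\boldsymbol a=\boldsymbol a(\gamma)$ moves into the tail as $\gamma\uparrow\infty$. Draws of this kind are needed, for instance, in Bayesian probit regression [1]. Botev and L'Ecuyer [2] generate them by rejection from an optimized exponential proposal. Their main result, Theorem 8.1, bounds the acceptance rate $\alpha$ by

$$\liminf_{\gamma\uparrow\infty}\alpha(\boldsymbol a(\gamma))\ \ge\ \mathbb P[\boldsymbol Y_2\ge\boldsymbol a_\infty\mid\boldsymbol Y_1=\boldsymbol 0].\tag{1}$$

The two blocks correspond to the active and inactive constraints of a quadratic program. This partition is assumed to stabilize, and $-\boldsymbol a_\infty$ is the limiting slack of the inactive constraints.

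This note makes three contributions.

1. *A direct proof, with the exact limit.* When the active Lagrange multipliers diverge, the acceptance rate converges to the right side of (1) (Theorem 1). The proof uses one first-order condition and bounded convergence. It estimates no Gaussian tail probability.

2. *A correction to the hypotheses.* Divergence of the multipliers is automatic along a ray $\boldsymbol a=\gamma\boldsymbol v$, but it is not among the assumptions printed in [2]. It cannot be dropped: without it, (1) can fail even when every component of $\boldsymbol a$ tends to infinity. When the right side of (1) equals one, the condition is necessary and sufficient (Proposition 1).

3. *Boundedness for all thresholds.* The qualitative claim of [2], that the rate does not decay to zero, needs no such condition. For fixed $\Sigma$, it holds uniformly over all $\boldsymbol a$ with a positive component (Proposition 2).

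The only earlier proof of (1) that we know is the one in [2]. It writes the rate as the ratio of the tail probability to an envelope constant. It bounds that constant by a saddle-point argument, as in [1], and by maximizing the likelihood ratio of a second, suboptimal proposal. It then cancels the result against the tail expansion of Hashorva and Hüsler [5], which carries the analytic work. Short derivations of tail expansions of this type appear in [4, Lemma 4.2] and [3, Sect. 3.1]. The latter integrates a conditional Gaussian probability against independent exponentials.

Even with such a derivation inserted, the earlier route needs the saddle point, the second proposal and the expansion. We need none of them, because we take the limit in the algorithm's own acceptance test. Two ingredients are borrowed. Writing the test as a completed square is done for $d=1$ by Robert [6, Proposition 2.3]. Letting the active coordinates shrink under an integral is the standard last step in proofs of the tail expansion [3, 4]. What connects them is identity (8) below, which shows that the optimized proposal shrinks, although we have no general formula for its parameters.

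## 2 Rejection Sampling in the Multivariate Normal Tail

Let $\Sigma\in\mathbb R^{d\times d}$ be positive definite, let $\phi_\Sigma$ be the density of $\boldsymbol Y\sim\mathsf N(\boldsymbol 0,\Sigma)$, and put $\overline\Phi_\Sigma(\boldsymbol a)=\mathbb P[\boldsymbol Y\ge\boldsymbol a]$. Throughout, $\max_i a_i>0$. Inequalities and reciprocals of vectors are componentwise. The first two subsections only recall the construction of [2].

### 2.1 Preliminaries and Notation

Let $\boldsymbol y^*$ minimize $\frac12\boldsymbol y^\top\Sigma^{-1}\boldsymbol y$ subject to $\boldsymbol y\ge\boldsymbol a$. The Lagrange multiplier $\boldsymbol\lambda=\Sigma^{-1}\boldsymbol y^*$ is nonnegative and nonzero, and $y_k^*=a_k$ whenever $\lambda_k>0$. Order the coordinates so that the first $d_1$ multipliers are positive and the remaining $d_2=d-d_1$ vanish. Split all vectors and $\Sigma$ into blocks accordingly. If $d_2=0$, conditions on the second block are void and have probability one.

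Write
$$A=\Sigma_{11}^{-1},\qquad B=\Sigma_{21}A,\qquad \|\boldsymbol x\|_A^2=\boldsymbol x^\top A\boldsymbol x .$$
The two blocks of the equation $\boldsymbol y^*=\Sigma\boldsymbol\lambda$ give

$$\boldsymbol\lambda_1=A\boldsymbol a_1>\boldsymbol 0,\qquad \boldsymbol b:=\boldsymbol a_2-\boldsymbol y_2^*=\boldsymbol a_2-B\boldsymbol a_1\le\boldsymbol 0.\tag{2}$$

Finally, let $\boldsymbol W\sim\mathsf N(\boldsymbol 0,\Sigma_{22}-B\Sigma_{12})$. This nondegenerate normal law is the law of $\boldsymbol Y_2$ given $\boldsymbol Y_1=\boldsymbol 0$.

### 2.2 The Rejection Algorithm

The excesses over the active thresholds are proposed as independent exponentials. Their mean vector, called $\boldsymbol x_1^*$ in [2], is

$$\boldsymbol m=\operatorname*{argmax}_{\boldsymbol x>\boldsymbol 0}\Big\{-\tfrac12\|\boldsymbol x+\boldsymbol a_1\|_A^2+\sum_{k=1}^{d_1}\ln x_k\Big\}.\tag{3}$$

The maximizer exists and is unique, since the objective is strictly concave and tends to $-\infty$ at the boundary of the orthant and at infinity. With rates $\boldsymbol\eta=\boldsymbol 1/\boldsymbol m$, the log-likelihood ratio is

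$$\psi(\boldsymbol x)=\ln\phi_{\Sigma_{11}}(\boldsymbol x+\boldsymbol a_1)+\boldsymbol\eta^\top\boldsymbol x-\sum_{k=1}^{d_1}\ln\eta_k,\tag{4}$$

and we set $\psi^*=\psi(\boldsymbol m)$.

**Algorithm 1** (one trial of Algorithm 8.7 in [2])

1. Draw $\boldsymbol W$ and standard exponentials $E_0,E_1,\dots,E_{d_1}$, all independent.
2. Set $\boldsymbol X_1=(m_1E_1,\dots,m_{d_1}E_{d_1})^\top$.
3. Set $\boldsymbol X_2=\boldsymbol W-\boldsymbol a_2+B(\boldsymbol X_1+\boldsymbol a_1)$, which equals $\boldsymbol W+B\boldsymbol X_1-\boldsymbol b$ by (2).
4. Accept $\boldsymbol X+\boldsymbol a$ if $E_0>\psi^*-\psi(\boldsymbol X_1)$ and $\boldsymbol X_2\ge\boldsymbol 0$.

The acceptance rate $\alpha(\boldsymbol a)$ is the probability that step 4 accepts. In [2], $\boldsymbol W$ is drawn only after the first test has been passed, which leaves this probability unchanged.

### 2.3 Asymptotic Efficiency

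We describe the tail regime by three conditions as $\gamma\uparrow\infty$.

- **(A1)** The set of indices with $\lambda_k(\gamma)>0$ is the same for all large $\gamma$.
- **(A2)** $\boldsymbol b(\gamma)\to\boldsymbol a_\infty\in[-\infty,0]^{d_2}$.
- **(A3)** $\lambda_k(\gamma)\to\infty$ for $k=1,\dots,d_1$.

The first two are those of [2]. We return to the third in Sect. 2.4.

**Theorem 1 (Limiting Acceptance Rate)** *The acceptance rate is $\alpha(\boldsymbol a)=\overline\Phi_\Sigma(\boldsymbol a)\exp(-\psi^*)$. Under (A1)–(A3),*

$$\lim_{\gamma\uparrow\infty}\alpha(\boldsymbol a(\gamma))=\mathbb P[\boldsymbol Y_2\ge\boldsymbol a_\infty\mid\boldsymbol Y_1=\boldsymbol 0].\tag{5}$$

*In particular, (1) holds.*

*Proof* The gradient of the objective in (3) vanishes at $\boldsymbol m$:

$$\boldsymbol 1/\boldsymbol m=A(\boldsymbol m+\boldsymbol a_1)=A\boldsymbol m+\boldsymbol\lambda_1.\tag{6}$$

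We use this equation twice. First, it says that $\nabla\psi(\boldsymbol m)=\boldsymbol 0$. Since $\psi$ is quadratic with Hessian $-A$, we have $\psi^*-\psi(\boldsymbol x)=\frac12\|\boldsymbol x-\boldsymbol m\|_A^2$. Hence

$$\alpha(\boldsymbol a)=\mathbb P\big[E_0>\tfrac12\|\boldsymbol X_1-\boldsymbol m\|_A^2,\ \ \boldsymbol W\ge\boldsymbol b-B\boldsymbol X_1\big].\tag{7}$$

Second, its inner product with $\boldsymbol m$ is

$$d_1=\|\boldsymbol m\|_A^2+\sum_{k=1}^{d_1}\lambda_km_k.\tag{8}$$

All terms are positive, so $m_k\le d_1/\lambda_k\to0$.

By (A1), we may use the same $A$, $B$, $\boldsymbol W$ and $E_0,\dots,E_{d_1}$ for all large $\gamma$. Then $\boldsymbol X_1\to\boldsymbol 0$, so the two thresholds in (7) tend to $0$ and $\boldsymbol a_\infty$. Almost surely, $E_0>0$ and no component of $\boldsymbol W$ equals the corresponding component of $\boldsymbol a_\infty$. The indicator of the event in (7) therefore converges almost surely to $\mathbb I\{\boldsymbol W\ge\boldsymbol a_\infty\}$, and bounded convergence gives (5).

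The formula for $\alpha$, which we have not used, is the usual rejection identity. The proposal $\boldsymbol X$ has density $\phi_\Sigma(\boldsymbol x+\boldsymbol a)e^{-\psi(\boldsymbol x_1)}$ on $\{\boldsymbol x_1\ge\boldsymbol 0\}$. As $\psi\le\psi^*$, a value $\boldsymbol x$ is accepted with probability $e^{\psi(\boldsymbol x_1)-\psi^*}\mathbb I\{\boldsymbol x_2\ge\boldsymbol 0\}$. The product integrates to $\overline\Phi_\Sigma(\boldsymbol a)e^{-\psi^*}$. ∎

Along a ray, all three conditions hold automatically. The last case of the next result is Corollary 8.1 of [2], obtained there from Savage's multivariate Mills ratio [7].

**Corollary 1 (Thresholds on a Ray)** *Let $\boldsymbol a(\gamma)=\gamma\boldsymbol v$ with $\max_i v_i>0$, and let $J=\{j:b_j(1)=0\}$. Then*
$$\lim_{\gamma\uparrow\infty}\alpha(\gamma\boldsymbol v)=\mathbb P[W_j\ge0\text{ for all }j\in J].$$
*The limit is one if $J$ is empty, and in particular if $\boldsymbol v=\Sigma\boldsymbol c$ with $\boldsymbol c>\boldsymbol 0$.*

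*Proof* The vectors $\boldsymbol y^*$, $\boldsymbol\lambda$ and $\boldsymbol b$ are proportional to $\gamma$. So (A1)–(A3) hold, with $\boldsymbol a_\infty$ equal to $0$ on $J$ and to $-\infty$ elsewhere. If $\boldsymbol v=\Sigma\boldsymbol c$, then $\boldsymbol y^*=\boldsymbol a$ and $\boldsymbol\lambda=\gamma\boldsymbol c>\boldsymbol 0$ satisfy the optimality conditions, so $d_2=0$. ∎

Formula (7) also gives numerical bounds. If $d_2=0$, integrating out $E_0$ and applying Jensen's inequality yields
$$\alpha(\boldsymbol a)=\mathbb E\exp\big(-\tfrac12\|\boldsymbol X_1-\boldsymbol m\|_A^2\big)\ge\exp\Big(-\tfrac12\sum_{k=1}^dA_{kk}m_k^2\Big).$$
The example in [2] has $d=10$, $\Sigma=0.9\,\boldsymbol 1\boldsymbol 1^\top+0.1\,\mathrm I$ and $\boldsymbol a=\gamma\boldsymbol 1$. Here $\boldsymbol\lambda=(\gamma/9.1)\boldsymbol 1$ and $A_{kk}=820/91$. Equation (6) is solved by $\boldsymbol m=\mu\boldsymbol 1$, where $\mu>0$ and $\mu(\mu+\gamma)=9.1$. Thus $\mu\le9.1/\gamma$ and $\alpha\ge\exp(-3731/\gamma^2)$. This bound exceeds $0.68$ at $\gamma=100$ and $0.996$ at $\gamma=1000$, so the estimates $0.44$ and $0.50$ in [2, Table 8.3] understate the rate.

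### 2.4 The Condition on the Multipliers

Nothing in this subsection is needed for Theorem 1. In place of (A3), the text of [2] asks only that some component of $\boldsymbol a(\gamma)$ diverge, with a reference to [5]. We show that this does not suffice for (1), although it does suffice for a positive lower bound.

Let $\sigma_k^2$ be the variance of $Y_k$. The Cauchy–Schwarz inequality gives

$$x_k^2\le\sigma_k^2\|\boldsymbol x\|_A^2,\qquad\boldsymbol x\in\mathbb R^{d_1},\quad k\le d_1.\tag{9}$$

**Proposition 1 (Necessity When the Bound Is One)** *Assume (A1) and (A2), and suppose that the right side of (1) equals one. Then (1) holds if and only if (A3) holds.*

*Proof* Sufficiency is Theorem 1. Conversely, (7) and (9) give, for each $k\le d_1$,
$$\alpha(\boldsymbol a)\le\mathbb E\exp\Big(-\frac{m_k^2(E_k-1)^2}{2\sigma_k^2}\Big).$$
The right side equals one at $m_k=0$ and decreases strictly in $m_k\ge0$. So $\alpha\to1$ forces $\boldsymbol m\to\boldsymbol 0$. By (6), every component of $\boldsymbol\lambda_1=\boldsymbol 1/\boldsymbol m-A\boldsymbol m$ then tends to infinity. ∎

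For example, take
$$\Sigma=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\boldsymbol a(\gamma)=\begin{pmatrix}2\gamma+1\\ \gamma+2\end{pmatrix}.$$
Both thresholds diverge, and $\boldsymbol\lambda=(\gamma,1)^\top$, so both constraints are active for every $\gamma>0$. All the assumptions printed in [2] hold, and the right side of (1) is one. But (A3) fails, and hence so does (1).

**Proposition 2 (Uniformly Bounded Acceptance Rate)** *For each positive definite $\Sigma$ there is a constant $c(\Sigma)>0$ such that $\alpha(\boldsymbol a)\ge c(\Sigma)$ for every $\boldsymbol a$ with $\max_i a_i>0$.*

*Proof* There are finitely many possible active sets, so we may fix one. Equations (7) and (8) hold for every $\boldsymbol a$. By (8) and (9), $\boldsymbol m$ lies in the box $K=\prod_{k\le d_1}[0,\sigma_k\sqrt{d_1}]$, which does not depend on $\boldsymbol a$. Choose $r<\infty$ that bounds from above both $\frac12\|\boldsymbol x\|_A^2$ and every component of $-B\boldsymbol x$ on $K$.

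If $E_1,\dots,E_{d_1}\le1$, then $\boldsymbol X_1$ and $\boldsymbol m-\boldsymbol X_1$ both lie in $K$. Since $\boldsymbol b\le\boldsymbol 0$, formula (7) and independence give
$$\alpha(\boldsymbol a)\ge(1-e^{-1})^{d_1}\,e^{-r}\,\mathbb P[\boldsymbol W\ge r\boldsymbol 1]>0.\qquad∎$$

## 3 Conclusion

The limiting acceptance rate of the Botev–L'Ecuyer sampler follows from the equation that defines its proposal. Under (A1)–(A3), that equation forces the exponential draws to zero. The first rejection test is then passed with probability tending to one, and the second becomes the event $\boldsymbol W\ge\boldsymbol a_\infty$. This proves (1) with equality. Without (A3), the constant in (1) can be too large, but the rate still has a positive lower bound that depends only on $\Sigma$.

## References

1. Z.I. Botev, The normal law under linear restrictions: simulation and estimation via minimax tilting. J. R. Stat. Soc. Ser. B **79**(1), 125–148 (2017)
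2. Z. Botev, P. L'Ecuyer, Simulation from the tail of the univariate and multivariate normal distribution, in *Systems Modeling: Methodologies and Tools*, ed. by A. Puliafito, K.S. Trivedi (Springer, 2019), Chap. 8. https://doi.org/10.1007/978-3-319-92378-9_8
3. *Exact asymptotics for Gaussian extremes: scalar methods and vector extensions*. Preprint, arXiv:2612.45775
4. E. Hashorva, Approximation of some multivariate risk measures for Gaussian risks. arXiv:1803.06922 (2018)
5. E. Hashorva, J. Hüsler, On multivariate Gaussian tails. Ann. Inst. Stat. Math. **55**(3), 507–522 (2003)
6. C.P. Robert, Simulation of truncated normal variables. Stat. Comput. **5**(2), 121–125 (1995). arXiv:0907.4010
7. I.R. Savage, Mills' ratio for multivariate normal distributions. J. Res. Nat. Bur. Standards Sect. B **66**, 93–96 (1962)
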